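# A Short Convergence Proof for the Optimized Cutting Plane Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the iteration bound of Franc and Sonnenburg (2009) for the optimized cutting plane algorithm (OCA). One elementary inequality, applied once to the old model and once to the new cutting plane, shows that the reciprocal of the optimality gap grows by at least a fixed amount in every iteration. Adding the increments gives the published bound with its exact constants, for every admissible value of the algorithm's parameter. The proof needs no dual problem, auxiliary step size, division into phases or differential equation. We also correct the statement in the degenerate case where the published bound is less than one.

**Keywords:** risk minimization, cutting plane algorithm, bundle methods, line-search, convergence analysis

## 1. Introduction

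Training a support vector machine, a logistic regression model or a structured output classifier amounts to solving

$$\min_{\mathbf w\in\mathbb R^n}F(\mathbf w):=\tfrac12\|\mathbf w\|^2+CR(\mathbf w),\tag{1}$$

with a constant $C>0$ and a convex risk $R\colon\mathbb R^n\to[0,\infty)$. On large data sets each evaluation of $R$ is expensive, so it matters how many evaluations a solver needs.

Teo et al. (2007) proved that the cutting plane algorithm (CPA) reaches precision $\varepsilon$ in $O(1/\varepsilon)$ iterations, and Zhang et al. (2010) showed that this order is tight. Franc and Sonnenburg (2009) obtained OCA from CPA by adding a line-search and changing the point at which the cut is taken. Their main result (Theorem 2 of their paper) bounds the number of OCA iterations by

$$B:=\log_2\frac{F(\mathbf 0)}{4C^2G^2}+\frac{8C^2G^2}{\varepsilon}-2,\tag{2}$$

where $G$ bounds the norms of the subgradients. Like Teo et al., they argue through the dual of the reduced problem.

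Later work analyzed CPA as a Frank-Wolfe method in the dual (Lacoste-Julien et al., 2013), and as a sequence of null steps of a proximal bundle method. The simplest arguments we know belong to the second group (Liang and Monteiro, 2021; Liang and Chen, 2024; Liao and Zheng, 2026). They compare the gap with the distance between consecutive iterates, and we take this idea from them. However, they do not treat OCA, and they lead to a nonlinear recurrence which needs its own analysis and is too weak to give (2).

Our observation is that keeping the regularizer attached to the new cut supplies one additional quadratic term. This has two consequences:

- The two basic estimates bound *the same quantity*, and one line then shows that the reciprocal gap grows by at least $1/(8C^2G^2)$.
- This increment is valid for large and small gaps alike, so (2) follows by summation.

Section 2 fixes the notation for CPA. Section 3 describes OCA and states the theorem. Section 4 compares the proof with earlier ones, and Section 5 concludes. Appendix A contains the whole proof. Appendix B gives two examples which explain the wording of the theorem and are not used in the proof.

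## 2. Cutting Plane Algorithm

A cutting plane taken at a point $\mathbf v$ is an affine function $\langle\mathbf a,\mathbf w\rangle+b$ with $\mathbf a\in\partial R(\mathbf v)$ and $b=R(\mathbf v)-\langle\mathbf a,\mathbf v\rangle$. It lies below $R$ and agrees with $R$ at $\mathbf v$. After $t\ge0$ cuts, the models of the risk and of the objective are

$$R_t(\mathbf w):=\max\{0,\ \langle\mathbf a_1,\mathbf w\rangle+b_1,\ \dots,\ \langle\mathbf a_t,\mathbf w\rangle+b_t\},\qquad F_t(\mathbf w):=\tfrac12\|\mathbf w\|^2+CR_t(\mathbf w).$$

The *reduced problem* is to minimize $F_t$. Its unique solution $\mathbf w_t$ satisfies the optimality condition

$$-\mathbf w_t\in C\,\partial R_t(\mathbf w_t).\tag{3}$$

In particular $R_0=0$ and $\mathbf w_0=\mathbf 0$. Since $F_t\le F$, the value $F_t(\mathbf w_t)$ never exceeds $\min F$. CPA takes its next cut at $\mathbf w_t$.

## 3. Optimized Cutting Plane Algorithm (OCA)

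OCA also keeps a best-so-far point $\mathbf w_t^b$, and it cuts between this point and $\mathbf w_t$. Progress is measured by the gap

$$\varepsilon_t:=F(\mathbf w_t^b)-F_t(\mathbf w_t)\ \ge\ F(\mathbf w_t^b)-\min F.$$

**Algorithm 1** OCA (Franc and Sonnenburg, 2009), with parameter $\mu\in(0,1]$

1. Set $t:=0$ and $\mathbf w_0^b:=\mathbf w_0=\mathbf 0$.
2. Stop if $\varepsilon_t\le\varepsilon$.
3. Take the cut $(\mathbf a_{t+1},b_{t+1})$ at $\mathbf w_t^c:=(1-\mu)\mathbf w_t^b+\mu\mathbf w_t$.
4. Increase $t$ by one and compute $\mathbf w_t$.
5. Let $\mathbf w_t^b$ minimize $F$ on the ray $\{(1-k)\mathbf w_{t-1}^b+k\mathbf w_t\mid k\ge0\}$, and go to Step 2.

The values $F(\mathbf w_t^b)$ do not increase, because $k=0$ is allowed in Step 5. The number of iterations is $T:=\inf\{t\mid\varepsilon_t\le\varepsilon\}$. The initial gap is $\varepsilon_0=F(\mathbf 0)$. We take $F(\mathbf 0)>0$ and $G>0$, so that (2) is defined.

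**Theorem 1** *Let $\varepsilon>0$, $C>0$ and $\mu\in(0,1]$, and suppose that the subgradients computed by Algorithm 1 have norm at most $G$. Then $T\le\max\{1,B-1\}$. In particular,*

$$T\le\log_2\frac{F(\mathbf 0)}{4C^2G^2}+\frac{8C^2G^2}{\varepsilon}-2$$

*whenever the right-hand side is at least one.*

The proof is in Appendix A. Two remarks relate this statement to the published one.

**Remark 1** The published statement is $T\le B$, without the proviso $B\ge1$. For $B<1$ that inequality can hold only when $T=0$, where there is nothing to prove, and Example 1 shows that it can fail. Theorem 1 also leaves room to count the initialization as an iteration, since $T+1\le\max\{2,B\}$.

**Remark 2** Franc and Sonnenburg assume that $\partial R$ is bounded by $G$ on a domain containing the iterates. Their Equation (28) uses this in the form $\|\mathbf a_i\|\le G$, which is all that we assume. Their domain must be understood to include the points $\mathbf w_t^c$: by Example 2, a bound at the points $\mathbf w_t$ alone would make the theorem false.

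## 4. Comparison with Earlier Proofs

**Proofs with an auxiliary weight.** Teo et al. (2007) and Franc and Sonnenburg (2009) restrict the dual objective to a segment, bound its slope and curvature, and maximize over a weight in $[0,1]$. The constraint on the weight produces two phases, and the second is analyzed with a differential equation. Du and Ruszczyński (2017, Lemma 2) carry out the same maximization in primal terms. Liang (2024, Proposition 2.3) instead prescribes a schedule of weights and uses Young's inequality and a weighted sum. In our notation this gives the leading term $16C^2G^2/\varepsilon$ for CPA. Our proof has no weight to choose.

**Proofs with the step length.** Let $r=\|\mathbf w_{t+1}-\mathbf w_t\|$. For cuts taken at $\mathbf w_t$ and a $G$-Lipschitz risk, Liang and Chen (2024, Lemmas 3.1 and 3.2), following Liang and Monteiro (2021), obtain

$$\varepsilon_{t+1}+\tfrac12r^2\le\varepsilon_t,\qquad\varepsilon_{t+1}\le2CGr.\tag{4}$$

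Eliminating $r$ leaves the implicit recurrence $\varepsilon_{t+1}+\varepsilon_{t+1}^2/(8C^2G^2)\le\varepsilon_t$. Liang and Chen solve it at the cost of a logarithmic factor. Liao and Zheng (2026) avoid that factor by analyzing a recurrence of this type for $\min F-F_t(\mathbf w_t)$ and then passing to a computable error over a window of iterations.

The recurrence alone cannot give (2). If it holds with equality, then $u_t=8C^2G^2/\varepsilon_t$ satisfies $u_{t+1}-u_t=1-1/(1+u_{t+1})$. Hence $u_t\le u_0+t$, and $t-u_t\to\infty$ by the divergence of the harmonic series. The bound (2) requires $t-u_t$ to stay bounded above.

We keep the first inequality in (4) and replace the second by

$$\varepsilon_{t+1}+\tfrac12r^2\le2CGr.$$

This inequality is stronger, holds for OCA, and is proved in the same way as the first. With it there is no nonlinear recurrence left to solve.

## 5. Conclusions

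The iteration bound for OCA follows from two lower estimates of the new reduced optimum, one from the old model and one from the new cut. The line-search is used only through $F(\mathbf w_{t+1}^b)\le F(\mathbf w_t^b)$ and Lemma 1 below. Both properties are immediate for CPA when $\mathbf w_t^b$ denotes the best of $\mathbf w_0,\dots,\mathbf w_t$, so the same proof bounds the best-iterate gap of CPA.

## Appendix A. Convergence Analysis

We first state the progress made in one iteration as Theorem 2. We then prove Lemma 1, Theorem 2 and Theorem 1, in that order. Lemma 1 expresses the cut violation property of Franc and Sonnenburg (2009, Lemma 1), for which we give a direct proof. Summing increments of reciprocals is a classical device from the analysis of gradient descent (e.g., Nesterov, 2004, Section 2.1.5).

Define the regularized new cut and its gradient at $\mathbf w_t$ by

$$q_t(\mathbf w):=\tfrac12\|\mathbf w\|^2+C\big(\langle\mathbf a_{t+1},\mathbf w\rangle+b_{t+1}\big),\qquad\mathbf g_t:=\mathbf w_t+C\mathbf a_{t+1}.$$

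Thus $q_t\le F$ with equality at $\mathbf w_t^c$, and $F_{t+1}=\max\{F_t,q_t\}$.

**Theorem 2** *If $\varepsilon_{t+1}>0$, then $\varepsilon_t>0$, $\mathbf g_t\ne\mathbf 0$ and*

$$\frac1{\varepsilon_{t+1}}-\frac1{\varepsilon_t}\ge\frac1{2\|\mathbf g_t\|^2}.$$

**Lemma 1** *Every cut satisfies $q_t(\mathbf w_t)\ge F(\mathbf w_t^b)$.*

PROOF: For $t\ge1$ the point $\mathbf w_t^c$ lies on the ray on which $\mathbf w_t^b$ minimizes $F$, and for $t=0$ the two points coincide. Since $q_t$ is convex and $q_t\le F$,

$$F(\mathbf w_t^b)\le F(\mathbf w_t^c)=q_t(\mathbf w_t^c)\le(1-\mu)F(\mathbf w_t^b)+\mu\,q_t(\mathbf w_t).$$

The claim follows because $\mu>0$. ∎

PROOF OF THEOREM 2: Let $r:=\|\mathbf w_{t+1}-\mathbf w_t\|$. If $\phi$ is $\frac12\|\cdot\|^2$ plus a convex function and $\mathbf g\in\partial\phi(\mathbf w_t)$, then expanding the square and using the subgradient and Cauchy-Schwarz inequalities gives

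$$\phi(\mathbf w_{t+1})\ge\phi(\mathbf w_t)-\|\mathbf g\|r+\tfrac12r^2.$$

Apply this to $F_t$ with $\mathbf g=\mathbf 0$, and to $q_t$ with $\mathbf g=\mathbf g_t$. Both functions lie below $F_{t+1}$, so with Lemma 1 we get

$$F_{t+1}(\mathbf w_{t+1})-\tfrac12r^2\ \ge\ \max\big\{F_t(\mathbf w_t),\ F(\mathbf w_t^b)-\|\mathbf g_t\|r\big\}.$$

Subtracting this from $F(\mathbf w_{t+1}^b)\le F(\mathbf w_t^b)$ yields

$$\sigma:=\varepsilon_{t+1}+\tfrac12r^2\ \le\ \min\{\varepsilon_t,\ \|\mathbf g_t\|r\}.$$

As $\sigma\ge\varepsilon_{t+1}>0$, both terms in the minimum are positive, and

$$\frac1{\varepsilon_{t+1}}-\frac1{\varepsilon_t}\ \ge\ \frac1{\varepsilon_{t+1}}-\frac1\sigma\ =\ \frac{r^2}{2\sigma\varepsilon_{t+1}}\ \ge\ \frac{r^2}{2\sigma^2}\ \ge\ \frac1{2\|\mathbf g_t\|^2}.\qquad∎$$

PROOF OF THEOREM 1: The model $R_t$ is $G$-Lipschitz, so (3) gives $\|\mathbf w_t\|\le CG$ and hence $\|\mathbf g_t\|\le2CG$. Since $\mathbf w_0=\mathbf 0$, we also have $\|\mathbf g_0\|\le CG$. By Theorem 2, as long as the gap is positive, $u_t:=8C^2G^2/\varepsilon_t$ grows by at least $4$ in the first iteration and by at least $1$ in each later one. Thus, for $1\le t<T$,

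$$\frac{8C^2G^2}{\varepsilon}>u_t\ge u_0+t+3.$$

The logarithm in (2) equals $1-\log_2u_0$, which exceeds $1-u_0$. Therefore $B>t+2$. This shows that $T$ is finite, and if $T\ge2$ the choice $t=T-1$ gives $T<B-1$. ∎

## Appendix B. Two Examples

**Example 1 (the proviso $B\ge1$ is needed).** Let $n=1$, $C=G=1$, $R(w)=\max\{0,4-w\}$ and $\varepsilon=3$. Then $\varepsilon_0=4>\varepsilon$, so $T\ge1$, whereas $B=2/3$.

**Example 2 (the bound $G$ must apply to the cuts).** Write $\mathbf w=(x,y_1,\dots,y_d)$. Let $C=1$, $\mu=0.1$, $\varepsilon=1/4$, $N=4\sqrt d$ and

$$R(\mathbf w)=\max\{1-x,\ x,\ \tfrac34+Ny_1,\ \dots,\ \tfrac34+Ny_d\}.$$

The first cut is $1-x$. We show by induction that the following cuts can be $\frac34+Ny_1,\dots,\frac34+Ny_d$, in this order.

Suppose that the first $s=t-1$ of them have been added. By (3), the point $\mathbf w_t$ has coordinates

$$x=1-\xi,\qquad y_j=-\frac{3/4-\xi}{N}\ \ (j\le s),\qquad y_j=0\ \ (j>s),\qquad\text{where }\xi=\frac{3s}{4(16d+s)}\le\frac3{68}.$$

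Only the piece $x$ of $R$ is active at this point, so the subgradient of $R$ there has norm $1$, as it does at $\mathbf w_0$. Moreover $\frac12\le F_t(\mathbf w_t)\le\frac12+\frac9{512}$. The lower bound comes from the first cut, and the upper bound from the point with $x=1$ and all $y_j=-3/(4N)$.

On the subspace $y_d=0$, the unique minimizer of $F$ is $\mathbf p=(\frac14,0,\dots,0)$, with $F(\mathbf p)=\frac{25}{32}$. The first line-search finds $\mathbf p$. For $1\le t\le d$ the search stays in this subspace, so $\mathbf w_t^b=\mathbf p$ and $\varepsilon_t\ge\frac{135}{512}>\varepsilon$. At $\mathbf w_t^c$ we have $\frac14<x<\frac34$ and $\max_jy_j=y_t=0$. Hence $\frac34+Ny_t$ is a valid next cut, which completes the induction.

Finally, $F(\frac23\mathbf p+\frac13\mathbf w_{d+1})\le\frac18+\frac1{512}+\frac12+\frac1{68}<\frac34$, so $\varepsilon_{d+1}<\varepsilon$. Thus $T=d+1$ is arbitrarily large, although the subgradients at all of $\mathbf w_0,\dots,\mathbf w_T$ have norm $1$, and (2) with $G=1$ equals $28$.
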